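# Distribution-Free Matching in Weakly Separable Multiple Index Models: Hidden Monotonicity and Additive Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Khan and Tang (2020) identify the effect of a dummy endogenous variable by matching outcome distributions, with an injectivity condition in place of monotonicity. I ask for which outcome equations such matching is valid whatever the error distribution. Take a real outcome that is continuous, locally Lipschitz in the errors, and increasing with full range in one of them. Matching is then valid for every error density if and only if the outcome maximizes the sum of an index term and an error term. Equivalently, the indicator of each outcome cutoff is monotone in a scalar index of its own. Each cutoff can therefore be matched separately, and under a range condition one continuous covariate identifies treatment effects for any number of indices. When error densities are required to be everywhere positive, validity is equivalent to a weaker, pairwise monotonicity. This holds for the class above, for discrete outcomes, for potential outcomes with a joint density, and for linear random coefficient models. An example from infinite ergodic theory shows that it does not hold for arbitrary outcome equations.

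## 1 Introduction

Let an outcome and a binary treatment be generated by

$$Y=g(v(X,D),\varepsilon),\tag{1.1}$$

$$D=1\{P(Z)>U\}.\tag{1.2}$$

The unknown indices $v(X,D)$ take values in $\mathcal V\subset\mathbb R^J$, the errors $\varepsilon\in\mathbb R^k$ may depend on $U$, and $(X,Z)$ is exogenous. The function $g$ is Borel with values in a Euclidean space. Write $g_v=g(v,\cdot)$, and let $Y_d=g(v(X,d),\varepsilon)$ be the potential outcomes.

Vytlacil and Yildiz (2007) identify average effects by finding covariate values with $v(x,1)=v(\tilde x,0)$. They detect such pairs from means, assuming a single index in which the conditional mean outcome increases. Chen, Khan and Tang (2020, 2022), henceforth CKT, detect them from distributions. Assumption A-4 of their 2020 paper says that different indices produce different outcome distributions given $U$. They verify it separately for a heteroskedastic model, a multinomial model and a Roy model. Each verification works for every positive error density.

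What do these examples have in common, and which other outcome equations share the property? The question matters because a main attraction of matching is that it leaves the error distribution unspecified. I give three results.

First, for a real outcome that increases in one error and satisfies the regularity condition M-3 below, matching is valid for every error density if and only if

$$g(v,\varepsilon)=\arg\max_y\ \{a(y,v)+b(y,\varepsilon)\}\tag{1.3}$$

for some functions $a$ and $b$ (Theorem 2.1). No optimizing behavior is assumed in (1.1). It follows from the requirement that matching work.

Second, in these models one need not match a whole distribution with a single $\tilde x$. A different $\tilde x$ may be used for each event $\{Y\le y\}$ (Theorem 2.2). An exact match solves $J$ equations, and so typically needs $J$ continuous covariates. A cutoff match solves one.

Third, suppose that error densities are known to be everywhere positive. For several broad classes of outcomes, matching is then valid if and only if each pair of index values with different outcome functions admits a *one-way set*. This is a set of outcomes that some individuals enter, and almost none leave, when the index changes (Theorem 4.1). In these classes, distribution-free matching still rests on monotonicity. What CKT gain is that the monotone statistic may depend on the pair and need not be known.

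All three results concern validity over a class of error distributions. A-4 may hold at a particular distribution without any monotonicity, and CKT's identification argument under A-4 is unaffected.

Earlier work on this model supplies sufficient conditions. Shaikh and Vytlacil (2011) use a single index to obtain bounds. Chernozhukov and Hansen (2005), Vuong and Xu (2017) and Abrevaya and Xu (2023) use a scalar error with rank invariance or rank similarity. Model (1.3) allows several indices and several errors together. Berry, Gandhi and Haile (2013) invert demand by finding a set of goods whose total share must move, which is the idea behind the sufficiency of one-way sets. The revealed preference inequality used below is familiar from multinomial choice (Shi, Shum and Song 2018). The closest converse results I know concern the selection equation: Vytlacil (2002, 2006) and Heckman and Pinto (2018) derive latent index representations from monotonicity. Here monotonicity of the outcome equation is itself derived from identification.

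## 2 Identification

Let $P_x$ be the support of $P(Z)$ given $X=x$. For a Borel set $B$ of outcomes and $p\in P_x$, the data reveal

$$h_d^*(x,B,p)=\Pr\{D=d,\ Y\in B\mid X=x,\ P(Z)=p\}.$$

For $p>p'$, follow CKT in setting

$$h_1(x,B,p,p')=h_1^*(x,B,p)-h_1^*(x,B,p'),\qquad h_0(x,B,p,p')=h_0^*(x,B,p')-h_0^*(x,B,p).$$

I write $y$ in place of $B=(-\infty,y]$. Under exogeneity,

$$h_d(x,B,p,p')=\Pr\{g_{v(x,d)}(\varepsilon)\in B,\ p'\le U<p\}.$$

Suppose $P_x\cap P_{\tilde x}$ has at least two points. Matching looks for $\tilde x$ such that

$$h_1(x,B,p,p')=h_0(\tilde x,B,p,p')\quad\text{for all }B\text{ and all }p>p'\text{ in }P_x\cap P_{\tilde x},\tag{2.1}$$

and concludes that

$$\Pr\{Y_1\in B\mid X=x\}=h_1^*(x,B,p)+h_0^*(\tilde x,B,p).\tag{2.2}$$

The argument for $Y_0$ is symmetric. I maintain two assumptions.

ASSUMPTION M-1: $U$ is uniform on $[0,1]$, and $(\varepsilon,U)$ is independent of $(X,Z)$.

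ASSUMPTION M-2: Given $U=u$, $\varepsilon$ has a Lebesgue density $f(\cdot\mid u)$. The set $\mathcal E=\{f(\cdot\mid u)>0\}$ does not depend on $u$.

Say that a density $f$ on $\mathbb R^k$ *confounds* $v$ and $v'$ if, under $f$, the variables $g_v(\varepsilon)$ and $g_{v'}(\varepsilon)$ have the same distribution but are not almost surely equal. When distinct indices give outcome functions that differ on a set of positive measure, A-4 holds for all positive densities exactly when no positive density confounds any pair. The first lemma shows that confounding is the only obstacle to matching, and that it defeats other methods too.

**Lemma 2.1.**

(i) If no density confounds any pair, (2.1) implies (2.2). When $\mathcal E=\mathbb R^k$, it is enough that no positive density confounds any pair.

(ii) Suppose $f$ confounds some pair and $P(Z)\le\bar p<1$. For any set $A$ of covariate values and any $\tilde x$, there are two observationally equivalent structures with outcome function $g$ that satisfy M-1 and M-2 with $\mathcal E=\{f>0\}$. The first has $v(x,1)=v(\tilde x,0)$ for all $x\in A$. The two give different distributions of $Y_1$ at every $x\in A$.

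*Proof.* (i) The density $(p-p')^{-1}\int_{p'}^pf(\cdot\mid u)\,du$ is positive exactly on $\mathcal E$. By (2.1), $g_{v(x,1)}$ and $g_{v(\tilde x,0)}$ have the same distribution under it. They therefore agree almost everywhere on $\mathcal E$, which gives (2.2).

(ii) Let $f$ confound $v$ and $v'$. Countably many Borel sets separate outcomes, so for some $B$ the event $\{g_v\in B,\ g_{v'}\notin B\}$ has positive probability under $f$. Let $f_1$ be $f$ conditioned on this event, and put

$$f(\cdot\mid u)=(1-s(u))f+s(u)f_1,\qquad s(u)=\tfrac12\max\{u-\bar p,0\}.$$

In the first structure set $v(x,1)=v(\tilde x,0)=v$ for $x\in A$. In the second change $v(x,1)$ to $v'$ on $A$. Treated individuals have $U<\bar p$, so the observed distribution does not change. But $\Pr\{Y_1\in B\mid X=x\}$ falls by $\int_0^1s(u)\,du>0$. ∎

For the rest of this section the outcome is real. Write $\varepsilon=(e,\omega)$ with $e\in\mathbb R$.

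ASSUMPTION M-3: $g$ is continuous on $\mathcal V\times\mathbb R^k$, and each $g_v$ is locally Lipschitz. For each $(v,\omega)$, the function $e\mapsto g_v(e,\omega)$ maps $\mathbb R$ onto $\mathbb R$ and has a positive derivative almost everywhere.

M-3 imposes no monotonicity in $v$ or $\omega$. It holds, for example, in every smooth model with an additive error. Let $\zeta_v(y,\omega)$ be the value of $e$ that solves $g_v(e,\omega)=y$. It is continuous in $(y,\omega)$, and $\{g_v\le y\}=\{e\le\zeta_v(y,\omega)\}$. Let $\Phi$ be the standard normal distribution function on $\mathbb R$ and $\phi$ the standard normal density on $\mathbb R^k$.

**Theorem 2.1.** Under M-3 the following are equivalent.

(a) No density confounds any pair in $\mathcal V$.

(b) For every pair $v,v'$ and every sequence of positive densities $f_n$,

$$\int\big|\Pr\nolimits_{f_n}\{g_v\le y\}-\Pr\nolimits_{f_n}\{g_{v'}\le y\}\big|\,d\Phi(y)\to0\quad\Longrightarrow\quad E_{f_n}|\Phi(g_v)-\Phi(g_{v'})|\to0.$$

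(c) For each $y$, the sets $\{g_v\le y\}$, $v\in\mathcal V$, are nested.

(d) There are real functions $a$ and $b$, continuous in $y$, such that $g(v,\varepsilon)$ is the unique maximizer of $a(y,v)+b(y,\varepsilon)$ for every $(v,\varepsilon)$.

Condition (b) says that close distributions imply close outcomes. It shows that the characterization also applies under full support, provided matching is required to be stable. Condition (c) says that $1\{g_v\le y\}$ is a nondecreasing function of the scalar $\Pr_\phi\{g_v\le y\}$. This scalar may rank the values of $v$ differently at different cutoffs.

The proof uses the fact that a single crossing lets two potential outcomes vary independently. For a given pair, let $G=(g_v,g_{v'})$ and let $\pi$ be the distribution of $G(\varepsilon)$ under $\phi$. Any probability $\mu\ll\pi$ is the distribution of $G(\varepsilon)$ under the density

$$\phi\cdot\Big(\frac{d\mu}{d\pi}\circ G\Big).\tag{2.3}$$

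This density can be taken positive if $\mu$ is equivalent to $\pi$.

**Lemma 2.2.** Under M-3, suppose $\{g_v\le y_0\}$ and $\{g_{v'}\le y_0\}$ are not nested. Then there is a bounded open interval $I\ni y_0$ such that Lebesgue measure on $I\times I$ is absolutely continuous with respect to $\pi$.

*Proof.* Put $T(y,\omega)=g_{v'}(\zeta_v(y,\omega),\omega)$. Since the sets are not nested, there are $\omega_0,\omega_1$ with $T(y_0,\omega_0)<y_0<T(y_0,\omega_1)$. By continuity there are an interval $I$ and a ball $S$ around $0\in\mathbb R^{k-1}$ such that

$$T(y,\omega_0+s)<y'<T(y,\omega_1+s)\quad\text{for all }y,y'\in I,\ s\in S.$$

Define the locally Lipschitz map $G_s:\mathbb R^2\to\mathbb R^2$ by

$$G_s(e,t)=G\big(e,\ \omega_0+s+t(\omega_1-\omega_0)\big).$$

For $s\in S$, its range contains $I\times I$ by the intermediate value theorem.

Let $N\subset I\times I$ be Borel with $\pi(N)=0$, so that $G^{-1}(N)$ is Lebesgue null. By Fubini's theorem, $G_s^{-1}(N)$ is null for almost every $s\in S$. A locally Lipschitz map of the plane sends null sets to null sets. Hence $N=G_s(G_s^{-1}(N))$ is null. ∎

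*Proof of Theorem 2.1.*

*Each of (a) and (b) implies (c).* Suppose (c) fails. By Lemma 2.2 and (2.3), some density $f$ makes $g_v$ and $g_{v'}$ independent and uniform on $I$. This violates (a). The sequence $f_n=(1-1/n)f+\phi/n$ violates (b).

*(c) implies (b).* For each $y$, the difference $1\{g_v\le y\}-1\{g_{v'}\le y\}$ has only one sign. Integrating its absolute value over $\varepsilon$ and $y$ shows that the two quantities in (b) are equal.

*(d) implies (a).* Let $\psi(y)=a(y,v')-a(y,v)$. Adding the two optimality inequalities gives

$$\psi(g_{v'}(\varepsilon))>\psi(g_v(\varepsilon))\quad\text{whenever }g_{v'}(\varepsilon)\ne g_v(\varepsilon).\tag{2.4}$$

If the two outcomes have the same distribution, the nonnegative variable $\arctan\psi(g_{v'})-\arctan\psi(g_v)$ has mean zero. The outcomes are then equal almost surely.

*(c) implies (d).* I construct marginal utilities with the countable base device of Rader (1963). Let $O_1,O_2,\dots$ be a base of nonempty relatively open subsets of $\mathcal V$. Put $E_n(y)=\bigcup_{v'\in O_n}\{g_{v'}>y\}$ and

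$$\beta_n(y,\varepsilon)=1\{\varepsilon\in E_n(y)\},\qquad \alpha_n(y,v)=1\big\{\{g_v>y\}\subset E_n(y)\big\}.$$

Both are Borel in $y$. The first is monotone. The second vanishes exactly on the union over $\varepsilon$ of the intervals $[\sup_{v'\in O_n}g_{v'}(\varepsilon),\,g_v(\varepsilon))$. Each component of that union is a nondegenerate interval, so there are countably many.

Fix $(v,\varepsilon)$. If $y<g_v(\varepsilon)$, then $\alpha_n=1$ implies $\beta_n=1$. Thus $\beta_n\ge\alpha_n$ for all $n$.

Now let $y>g_v(\varepsilon)$. If $\beta_n=1$, then $\varepsilon\in\{g_{v'}>y\}\setminus\{g_v>y\}$ for some $v'\in O_n$. By (c), $\{g_v>y\}\subset\{g_{v'}>y\}$, so $\alpha_n=1$. Thus $\beta_n\le\alpha_n$ for all $n$. By continuity in $v$, some $O_n$ contains $v$ and has $g_{v'}(\varepsilon)<y$ for all $v'\in O_n$. For that $n$, $\beta_n=0$ and $\alpha_n=1$.

It follows that

$$y\mapsto\int_0^y\sum_n2^{-n}\beta_n(t,\varepsilon)\,dt-\int_0^y\sum_n2^{-n}\alpha_n(t,v)\,dt$$

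has the additive form in (d), is nondecreasing up to $g_v(\varepsilon)$, and is strictly decreasing afterwards.

This construction used only continuity in $v$ and nestedness of the sets $\{g_v>y\}$. The sets $\{g_v<y\}=\{e<\zeta_v(y,\omega)\}$ are nested too. So we may apply the construction to $-g$ and then replace $y$ by $-y$. This gives a second additive objective, strictly increasing up to $g_v(\varepsilon)$ and nonincreasing afterwards. The sum of the two objectives satisfies (d). ∎

Condition (c) allows the argument of Vytlacil and Yildiz to be applied at each cutoff separately.

**Theorem 2.2.** Suppose M-1 to M-3 and any of (a)–(d) hold, with $g$ otherwise unknown. If

$$h_1(x,y,p,p')=h_0(\tilde x,y,p,p')\tag{2.5}$$

at one cutoff $y$ and one pair $p>p'$ in $P_x\cap P_{\tilde x}$, then

$$\Pr\{Y_1\le y\mid X=x\}=h_1^*(x,y,p)+h_0^*(\tilde x,y,p).$$

The distribution of $Y_1$ given $X=x$ is therefore identified if (2.5) has a solution $\tilde x(y)$ for every $y$.

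In particular, suppose $v(\cdot,0)$ is continuous on a connected set $\mathcal X$, and $p,p'\in P_x\cap P_{\tilde x}$ for all $\tilde x\in\mathcal X$. Then (2.5) has a solution whenever $h_1(x,y,p,p')$ lies between two values of $h_0(\cdot,y,p,p')$ on $\mathcal X$.

*Proof.* Let $E$ be the symmetric difference of $\{g_{v(x,1)}\le y\}$ and $\{g_{v(\tilde x,0)}\le y\}$. Because these sets are nested,

$$|h_1(x,y,p,p')-h_0(\tilde x,y,p,p')|=\Pr\{\varepsilon\in E,\ p'\le U<p\},\tag{2.6}$$

$$\big|\Pr\{Y_1\le y\mid X=x\}-h_1^*(x,y,p)-h_0^*(\tilde x,y,p)\big|=\Pr\{\varepsilon\in E,\ U\ge p\}.\tag{2.7}$$

If (2.6) is zero, $E\cap\mathcal E$ is null by M-2, and so (2.7) is zero.

For the last claim, each set $\{g_v=y\}$ is a graph over $\omega$ and hence null. By dominated convergence $h_0$ is continuous in $\tilde x$, and the intermediate value theorem applies. ∎

Every exact match solves (2.5) at all cutoffs, so this support condition is weaker than the existence of an exact match. Example 2 shows that it is strictly weaker. Condition (c) is also refutable. At each cutoff, compliers and always-takers must rank any two covariate values in the same way.

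## 3 Examples

**Example 1. (The three models of CKT)** The argument from (2.4) does not use M-3. It applies to any outcome space, provided $a$ is Borel in the outcome and the maximizer is unique almost everywhere. All three of CKT's examples have the form (1.3).

- The heteroskedastic outcome $v_1+v_2\varepsilon$, with $v_2>0$, maximizes $-(y-v_1)^2/(2v_2)+y\varepsilon$. Restricting the maximization to $y\ge0$ gives its censored version.
- The multinomial outcome maximizes $v_j+\varepsilon_j$ over $j$.
- The Roy outcome, a wage $y$ together with a sector $j$, maximizes $\exp(y)(v_j+1-y)+\exp(y)\varepsilon_j$. For fixed $j$ the maximum is at $y=v_j+\varepsilon_j$ and equals $\exp(v_j+\varepsilon_j)$.

One inequality thus covers all three, for any number of sectors and without full support.

**Example 2. (Two indices, two errors, one covariate)** Let an individual maximize $(v_1+\varepsilon_1)y-(v_2+\exp\varepsilon_2)y^2/2$, with $v_2>0$. Then

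$$Y=\frac{v_1(X,D)+\varepsilon_1}{v_2(X,D)+\exp\varepsilon_2}.$$

Let $X$ have support $\mathbb R$, and let two propensity values be available at every $x$. Suppose that, unknown to the analyst, $v(x,0)=(x,1)$ and $v(x,1)=(x,2)$.

No exact match exists. Treatment raises some outcomes and lowers others, and $Y_1$ is not a function of $(X,Y_0)$. However,

$$Y\le y\iff\varepsilon_1-y\exp\varepsilon_2\le v_2y-v_1,$$

so $\tilde x(y)=x-y$ solves (2.5). By Theorem 2.2 and its counterpart for $Y_0$, both potential outcome distributions are identified at every $x$. So is the average treatment effect, when it exists.

**Example 3. (An additive error)** Let $Y=m(v,\omega)+e$, with $m$ continuous and locally Lipschitz in $\omega$. Condition (c) says that any two of the functions $m(v,\cdot)$ are ordered pointwise. Then $m$ depends on $v$ only through the scalar $E_\phi\arctan m(v,\omega)$, and is nondecreasing in it. With an additive error, distribution-free matching therefore forces a single monotone index. Theorem 4.1(ii) below gives the same conclusion when only positive densities are allowed.

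One special case is $Y=v_1+v_2e_1+e_2$, which a footnote in CKT offers as a model covered by their method. If $v_2\ne v_2'$, the map $(e_1,e_2)\mapsto(g_v,g_{v'})$ is an affine bijection. Some nonsingular normal distribution therefore makes the two outcomes independent and standard normal, and confounds the pair. Matching in this model needs a restriction on the error distribution.

Another is the Roy model with the sector unobserved, $Y=\max\{v_a,\,v_b+\varepsilon_b-\varepsilon_a\}+\varepsilon_a$. Two index vectors can be confounded whenever $v_a-v_a'$ and $v_b-v_b'$ have opposite signs.

## 4 Extension

I now allow general outcomes and consider only positive densities. Fix a pair $v,v'$, and let $\pi_1,\pi_2$ be the marginals of $\pi$. Call a Borel set $B$ *one-way* if

$$1\{g_v\in B\}\le1\{g_{v'}\in B\}\quad\text{almost everywhere,}$$

with strict inequality on a set of positive measure. Call $B$ *neutral* if equality holds almost everywhere.

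ASSUMPTION M-4: For every neutral $B$, either $g_v=g_{v'}$ almost everywhere on $\{g_v\in B\}$, or the restriction of $\pi$ to $B\times B$ is not singular with respect to $\pi_1\otimes\pi_2$.

M-4 holds whenever $\pi\ll\pi_1\otimes\pi_2$. This covers all discrete outcomes and all pairs $(g_v,g_{v'})$ with a joint density.

**Theorem 4.1.** Suppose $g_v\ne g_{v'}$ on a set of positive measure. If there is a one-way set, no positive density confounds $v$ and $v'$. The converse holds in each of the following cases.

(i) M-4 holds.

(ii) M-3 holds. The one-way set can then be taken to be a half-line.

(iii) $g_v$ and $g_{v'}$ are affine in $\varepsilon$, with values in $\mathbb R^q$. It is then enough that no nonsingular normal density confounds the pair, and the one-way set can be taken to be $\{\psi>c\}$ with $\psi$ a polynomial of degree at most two.

For a finite outcome, draw an arrow $i\to j$ when $\pi\{(i,j)\}>0$. A one-way set exists exactly when some arrow lies on no directed cycle. This case of (i) is a classical fact about matrix balancing (Eaves et al. 1985). Lovász (2021) treats circulations on measurable spaces that lie between prescribed finite measures. Here no upper bound is given, and the difficulty is to construct a circulation of finite mass.

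The proof combines an irreducibility argument, as in Nummelin (1984), with the acceptance rule of Hastings (1970) applied to whole paths. The statement parallels the equivalence between no arbitrage and the existence of an equivalent martingale measure (Dalang, Morton and Willinger 1990).

*Proof.* Under any positive density, a one-way set is strictly more likely to contain $g_{v'}$ than $g_v$. This proves the first claim.

*Case (i).* Suppose there is no one-way set, so that

$$\pi(B\times B^c)=0\ \Longrightarrow\ B\text{ is neutral}.\tag{4.1}$$

By (2.3), it suffices to find a finite measure equivalent to $\pi$ with equal marginals. Applying (4.1) to $\pi_1$-null sets and to complements of $\pi_2$-null sets shows that $\pi_1$ and $\pi_2$ are equivalent. Write $\lambda=\pi_1$.

*Step 1: reduction.* The neutral sets form a $\sigma$-algebra. Under $\lambda$ it has countably many atoms $B_1,B_2,\dots$ and an atomless remainder $B_0$. It suffices to treat each block $B_i\times B_i$ separately and add the resulting measures with summable masses. On a block where $g_v=g_{v'}$, the measure $\pi$ itself has equal marginals.

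For every $n$, $B_0$ splits into $n$ neutral sets of equal measure. So on $B_0\times B_0$, $\pi$ is carried by a set of $\lambda\otimes\lambda$ measure at most $1/n$. It is therefore singular there, and M-4 gives $g_v=g_{v'}$ on this block.

After restricting to an atom and normalizing, we may thus assume that every neutral set is null or conull, and that $\pi$ is not singular with respect to $\lambda\otimes\lambda$.

*Step 2: irreducibility.* Write $\pi(dy,dy')=\lambda(dy)K(y,dy')$ for a Markov kernel $K$, and let $R=\sum_{n\ge0}2^{-n-1}K^n$.

Let $\nu\ll\lambda$ be finite and nonzero. Since $\lambda K=\pi_2\ll\lambda$, we have $\nu R\ll\lambda$. Let $B$ be the set where its density is positive. The inequality $\nu RK\le2\nu R$ gives $K(y,B^c)=0$ for $\lambda$-almost every $y\in B$. By (4.1), $B$ is neutral, and hence conull. Therefore

$$\nu R\text{ is equivalent to }\lambda.\tag{4.2}$$

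Let $\kappa$ be the density of the absolutely continuous part of $\pi$ with respect to $\lambda\otimes\lambda$. After setting $\kappa(y,\cdot)=0$ for $y$ in a null set, we have $K(y,dy')\ge\kappa(y,y')\lambda(dy')$ for all $y$. The set $C=\{y:\int\kappa(y,\cdot)\,d\lambda>0\}$ has positive measure.

We have $R(y,C)>0$ for almost every $y$, since otherwise the restriction of $\lambda$ to $\{R(\cdot,C)=0\}$ would contradict (4.2). For such $y$, the measure $RK(y,\cdot)$ is bounded below by a nonzero $\nu_y\ll\lambda$. Hence

$$\lambda\ll\nu_yR\le RKR(y,\cdot)\ll R(y,\cdot)\quad\text{for }\lambda\text{-almost every }y.\tag{4.3}$$

*Step 3: balancing.* Run a Markov chain $\xi_0,\xi_1,\dots$ with initial law $\lambda$ and kernel $K$. Stop it at an independent time $\tau$ with $\Pr\{\tau=n\}=2^{-n}$ for $n\ge1$. The law of $(\xi_0,\xi_\tau)$ is $\gamma(dy,dy')=\lambda(dy)\,KR(y,dy')$. By (4.3) and $\pi_2\ll\lambda$, we have $\lambda\otimes\lambda\ll\gamma$.

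Let $\sigma$ be the minimum of $\gamma$ and its reflection in the diagonal. Then $\sigma$ is symmetric and $\lambda\otimes\lambda\ll\sigma$. So $w=d\sigma/d\gamma$ lies in $[0,1]$ and is positive $\lambda\otimes\lambda$-almost everywhere. Define

$$\mu(N)=E\Big[w(\xi_0,\xi_\tau)\sum_{t=0}^{\tau-1}1\{(\xi_t,\xi_{t+1})\in N\}\Big].$$

The mass of $\mu$ is at most $E\tau=2$. Each $\xi_t$ has a law absolutely continuous with respect to $\lambda$, so $\mu\ll\pi$. Keeping only the term $t=0$ gives

$$\mu(N)\ge\int_N\Big[\int w(y_0,y)R(y_1,dy)\Big]\pi(dy_0,dy_1).$$

By (4.3) the bracket is positive $\pi$-almost everywhere, so $\pi\ll\mu$. Finally, for bounded Borel $\psi$ the sum telescopes:

$$\int[\psi(y')-\psi(y)]\,d\mu=E\big[w(\xi_0,\xi_\tau)\{\psi(\xi_\tau)-\psi(\xi_0)\}\big]=\int[\psi(y')-\psi(y)]\,d\sigma=0.$$

Thus $\mu$ has equal marginals.

*Case (ii).* Suppose no half-line is one-way. Let $F$ be the closed set of $y$ at which $\zeta_v(y,\cdot)\equiv\zeta_{v'}(y,\cdot)$. Then $g_v=g_{v'}$ on $\{g_v\in F\}$, and every component of $\mathbb R\setminus F$ is neutral.

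At any $y\notin F$, the two cutoff sets are not nested. Otherwise continuity would make $(-\infty,y]$ or its complement one-way. So Lemma 2.2 supplies an interval $I$ around $y$.

Suppose $\pi(B\times B^c)=0$. Then $B$ is Lebesgue null or conull in each such $I$. By connectedness it is null or conull in each component of $\mathbb R\setminus F$. The marginals of $\pi$ are absolutely continuous, because the derivative in M-3 is positive almost everywhere. Hence $B$ is neutral, and there is no one-way set.

The same argument shows that a neutral set either lies in $F$ up to a null set or contains almost all of some interval $I$ as above. In the latter case, Lebesgue measure on $I\times I$ is absolutely continuous with respect to both $\pi$ and $\pi_1\otimes\pi_2$, so these are not mutually singular there. Thus M-4 holds, and case (i) supplies a positive density that confounds the pair.

*Case (iii).* Let $z=(1,\varepsilon^\top)^\top$, and write $(1,g_v^\top)^\top=A_0z$ and $(1,g_{v'}^\top)^\top=A_1z$. Among symmetric matrices with the trace inner product, consider the subspace

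$$\mathcal L=\{A_1^\top QA_1-A_0^\top QA_0:\ Q\text{ symmetric}\}.$$

Suppose $\mathcal L^\perp$ contains a positive definite $\Sigma$. Scale it so that its first diagonal entry is one. Then $\Sigma=E[zz^\top]$ for a nonsingular normal $\varepsilon$, and $A_0\Sigma A_0^\top=A_1\Sigma A_1^\top$. The two outcomes are normal with the same mean and covariance, so the pair is confounded.

Otherwise, separating $\mathcal L^\perp$ from the open positive definite cone yields a nonzero positive semidefinite element of $\mathcal L$. For the corresponding $Q$, put $\psi(y)=(1,y^\top)Q(1,y^\top)^\top$. Then $\psi(g_{v'})-\psi(g_v)$ is a nonzero, nonnegative polynomial in $\varepsilon$. Hence $\{\psi>c\}$ is one-way for some rational $c$. ∎

Some restriction on $g$ is needed for the converse.

**Proposition 4.1.** Let $\mathcal V=\{0,1\}$ and $g(v,\varepsilon)=\varepsilon-v/\varepsilon$ for real $\varepsilon\ne0$. No density confounds the two index values, and there is no one-way set.

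*Proof.* Boole's map $T(\varepsilon)=\varepsilon-1/\varepsilon$ preserves Lebesgue measure and is conservative and ergodic (Adler and Weiss 1973). A conservative ergodic nonsingular map has, up to scale, at most one absolutely continuous $\sigma$-finite invariant measure (Aaronson 1997, Theorem 1.5.6). A confounding density would define an invariant probability. It would then be a multiple of Lebesgue measure on $\mathbb R$, which is impossible.

If $B\subset T^{-1}B$ up to a null set, the sets $T^{-n}(T^{-1}B\setminus B)$, $n\ge0$, are disjoint up to null sets. Conservativity makes $T^{-1}B\setminus B$ null, so $B$ is not one-way. ∎

## 5 Estimation

Theorem 2.2 suggests matching one cutoff at a time. Fix $p>p'$ and a set $\mathcal X$ of covariate values at which both are available. Let $\hat h_d^*$ be first-step estimators whose errors are at most $r_n>0$, uniformly over $d$, $\mathcal X$, $y$ and the two propensity values. Form $\hat h_d$ by differencing. For each $(x,y)$, choose $\hat x\in\mathcal X$ to minimize $|\hat h_1(x,y,p,p')-\hat h_0(\hat x,y,p,p')|$ to within $r_n$, and set

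$$\hat F_1(y\mid x)=\hat h_1^*(x,y,p)+\hat h_0^*(\hat x,y,p).$$

The strength of selection is measured by

$$\rho(\delta)=\sup\big\{\Pr\{\varepsilon\in E,\ U\ge p\}:\ E\text{ Borel},\ \Pr\{\varepsilon\in E,\ p'\le U<p\}\le\delta\big\}.$$

**Theorem 5.1.** Under the assumptions of Theorem 2.2, $\rho(\delta)\to0$ as $\delta\to0$. For every $x\in\mathcal X$ and every $y$ at which (2.5) has a solution in $\mathcal X$,

$$\big|\hat F_1(y\mid x)-\Pr\{Y_1\le y\mid X=x\}\big|\le2r_n+\rho(9r_n).$$

*Proof.* By M-2, the first finite measure in the definition of $\rho$ is absolutely continuous with respect to the second. This gives $\rho(\delta)\to0$.

The estimated discrepancy is within $4r_n$ of the true one. It is at most $4r_n$ at a solution of (2.5), and so at most $5r_n$ at $\hat x$. Thus (2.6) is at most $9r_n$ at $\hat x$, and (2.7) is at most $\rho(9r_n)$. Estimating the two terms of $\hat F_1$ adds at most $2r_n$. ∎

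The estimator is therefore uniformly consistent over matched $(x,y)$ whenever the first step is uniformly consistent. If the ratios $f(\cdot\mid u)/f(\cdot\mid u')$ are uniformly bounded on $\mathcal E$, then $\rho(\delta)=O(\delta)$ and the estimator inherits the first-step rate. The function $\rho$ does not depend on $g$ or on the number of indices.

## 6 Conclusion

For real outcomes that satisfy M-3, the models in which matching works for every error density are exactly the additive utility models. In those models each cutoff can be matched separately, which can identify treatment effects even when no exact match exists. With positive densities, a pairwise form of monotonicity is necessary and sufficient in the three cases of Theorem 4.1.

Two questions remain. One is to characterize the vector-valued outcomes for which validity forces the form (1.3). The other is to find the sharp identified set when the range condition in Theorem 2.2 fails at some cutoffs.

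## References

Aaronson, J. (1997). *An Introduction to Infinite Ergodic Theory.* American Mathematical Society.

Abrevaya, J. and H. Xu (2023). Estimation of treatment effects under endogenous heteroskedasticity. *Journal of Econometrics* 234.

Adler, R. L. and B. Weiss (1973). The ergodic infinite measure preserving transformation of Boole. *Israel Journal of Mathematics* 16.

Berry, S., A. Gandhi and P. Haile (2013). Connected substitutes and invertibility of demand. *Econometrica* 81.

Chen, S., S. Khan and X. Tang (2020). Dummy endogenous variables in weakly separable multiple index models without monotonicity. arXiv preprint.

Chen, S., S. Khan and X. Tang (2022). Endogeneity in weakly separable models without monotonicity. arXiv:2208.05047.

Chernozhukov, V. and C. Hansen (2005). An IV model of quantile treatment effects. *Econometrica* 73.

Dalang, R. C., A. Morton and W. Willinger (1990). Equivalent martingale measures and no-arbitrage in stochastic securities market models. *Stochastics and Stochastics Reports* 29.

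Eaves, B. C., A. J. Hoffman, U. G. Rothblum and H. Schneider (1985). Line-sum-symmetric scalings of square nonnegative matrices. *Mathematical Programming Study* 25.

Hastings, W. K. (1970). Monte Carlo sampling methods using Markov chains and their applications. *Biometrika* 57.

Heckman, J. J. and R. Pinto (2018). Unordered monotonicity. *Econometrica* 86.

Lovász, L. (2021). Flows on measurable spaces. *Geometric and Functional Analysis* 31.

Nummelin, E. (1984). *General Irreducible Markov Chains and Non-Negative Operators.* Cambridge University Press.

Rader, T. (1963). The existence of a utility function to represent preferences. *Review of Economic Studies* 30.

Shaikh, A. M. and E. Vytlacil (2011). Partial identification in triangular systems of equations with binary dependent variables. *Econometrica* 79.

Shi, X., M. Shum and W. Song (2018). Estimating semi-parametric panel multinomial choice models using cyclic monotonicity. *Econometrica* 86.

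Vuong, Q. and H. Xu (2017). Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity. *Quantitative Economics* 8.

Vytlacil, E. (2002). Independence, monotonicity, and latent index models: An equivalence result. *Econometrica* 70.

Vytlacil, E. (2006). Ordered discrete-choice selection models and local average treatment effect assumptions: Equivalence, nonequivalence, and representation results. *Review of Economics and Statistics* 88.

Vytlacil, E. and N. Yildiz (2007). Dummy endogenous variables in weakly separable models. *Econometrica* 75.
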